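# On the largest possible power of uniformity tests against monotone axial alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical axial tests of uniformity on the unit sphere of $\mathbb R^p$ use the sample covariance matrix. Let $b$ be the eigengap of an alternative, that is, $p$ times the range of the eigenvalues of its covariance matrix. Against monotone, rotationally symmetric alternatives with small $b$, the Anderson–Stephens test is consistent once the sample size $n$ is of larger order than $p/b^2$. We determine how much any test can gain when the axis is unspecified and the alternative has the most favourable monotone shape. For girdle alternatives with $b\to0$, the largest power at level $\alpha$ is
$$\alpha+(1-\alpha)\,{\rm P}[{\rm Poi}(nb(p-1)/p)\ge p]+o(1),$$
whether $p$ is fixed or diverges. As $p\to\infty$, this gives a sharp threshold at $n=p/b$, which persists for girdle alternatives with a fixed number of spikes and symmetric convex level sets. For bipolar alternatives with $b\to0$, the largest power is $\alpha+(1-\alpha){\rm P}[{\rm Poi}(nb/p)\ge2]+o(1)$ in fixed dimension. When $p\to\infty$, the bipolar threshold for $nb$ has order $\sqrt{p\min(p,\log n)}$.

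*MSC:* Primary 62H11, 62G10; secondary 60E15.

*Keywords:* Axial data, contiguity, high-dimensional statistics, power envelopes, symmetric convex sets, tests of uniformity.

## 1. Introduction

Axial data are observations on $\mathcal S^{p-1}=\{x\in\mathbb R^p:\|x\|=1\}$ for which $x$ and $-x$ carry the same meaning. Whether a sample $X_1,\dots,X_n$ of this kind is uniform is usually decided from $S_n=n^{-1}\sum_iX_iX_i'$. The test of Bingham (1974) uses the dispersion of the eigenvalues of $S_n$, and those of Anderson and Stephens (1972) use the extreme eigenvalues.

Cutting, Paindaveine and Verdebout (2020), henceforth CPV, derived the local powers of these tests in fixed dimension. Their alternatives have densities proportional to $f(\kappa(x'\theta)^2)$, with $f$ increasing, and are called *girdle* if $\kappa<0$ and *bipolar* if $\kappa>0$. For each fixed $f$, the contiguity rate is $n^{-1/2}$ and the limiting powers do not involve $f$. CPV asked how the Bingham test can be outperformed, and left high dimensions open.

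Later work treats particular tests or particular families. Cutting, Paindaveine and Verdebout (2022) found the high-dimensional detection threshold of the Bingham test. Jiang and Pham (2025) obtained minimax rates for Watson alternatives and for uniform laws on subspheres. Pham (2026) found the threshold of the packing test of Cai, Fan and Jiang (2013) under Watson alternatives. In spiked covariance models, power envelopes and contiguity results are due to Onatski, Moreira and Hallin (2013) and Perry et al. (2018).

These lower bounds show that *some* alternatives are hard to detect. They leave open how much information $S_n$ may discard under other alternatives, and this calls for a lower bound that holds for *every* monotone shape. We therefore fix the eigengap $b$ of the population covariance matrix, and maximize the power over both the test and the shape.

For $b\to0$, we find this maximum up to $o(1)$ for girdle alternatives in arbitrary dimension, and for bipolar alternatives in fixed dimension. In the high-dimensional girdle case, the answer has a simple reading. The eigenvalue test needs at most order $1/b^2$ observations per dimension. For suitable shapes this can be reduced to $(1+o(1))/b$, and for no shape can it be reduced further. High-dimensional bipolar alternatives can be much easier to detect.

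The closest lower bound that we know is due to De, Nadimpalli and Servedio (2023). They show that at least order $p/\varepsilon$ observations are needed to detect that a Gaussian law was truncated to a randomly oriented slab of mass $1-\varepsilon$. That bound concerns one family and has an unspecified constant; neither it nor ours implies the other. These authors also work with mixtures of symmetric convex truncations, and our matrix $M(g)$ is a spherical analogue of their convex influences (De, Nadimpalli and Servedio, 2022).

Our proofs use a conditional second moment method, as in Perry et al. (2018). Their main ingredient is a correlation bound, Lemma A.2, which we derive from Anderson's (1955) inequality and the (B)-theorem of Cordero-Erausquin and Rotem (2023). Our examples use the known idea of revealing a subspace through linearly dependent points (Hardt and Moitra, 2013). Planted clusters on the circle are studied by Ameen and Hajek (2026).

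The paper is organized as follows. Section 2 defines the alternatives and the power envelopes. Section 3 gives the girdle envelope. Section 4 treats multi-spiked alternatives and eigengaps that need not vanish. Section 5 deals with the bipolar case, and Section 6 lists open questions. All proofs are in the appendix.

## 2. Monotone axial distributions and their eigengap

Densities on the sphere are taken with respect to the uniform law, under which we write ${\rm P}_0$ and ${\rm E}_0$. Let $\Theta$ be a $p\times k$ matrix with orthonormal columns, where $k<p$; for $k=1$ we write $\theta$. Under ${\rm P}_0$, the vector $Y=\Theta'X$ has law
$$\mu(dy)=\mu_{p,k}(dy)=c_{p,k}(1-\|y\|^2)^{(p-k-2)/2}\,\mathbb I[\|y\|<1]\,dy,\qquad c_{p,k}=\frac{\Gamma(p/2)}{\pi^{k/2}\Gamma((p-k)/2)}.$$
A probability density $g$ with respect to $\mu$ defines the alternative with density $x\mapsto g(\Theta'x)$. We consider two classes.

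- The *girdle class* $\mathcal G_{p,k}$ contains those $g$ for which every set $\{g>u\}$ is convex and symmetric about the origin. For $k=1$, this means that $g$ is a non-increasing function of $|y|$.
- The *bipolar class* $\mathcal B_p$ contains, for $k=1$, those $g$ that are non-decreasing functions of $|y|$.

The classes $\mathcal G_{p,1}$ and $\mathcal B_p$ contain all the alternatives of CPV. For $k\ge2$, members of $\mathcal G_{p,k}$ need not be rotationally symmetric. Examples are the Bingham densities $g(y)\propto\exp(-y'\Lambda y)$ with $\Lambda\succeq0$.

The *eigengap* of an alternative is
$$b(g)=p\,\big\{\lambda_{\max}({\rm E}_g[XX'])-\lambda_{\min}({\rm E}_g[XX'])\big\}.$$
The local alternatives $\kappa_n=\tau p/\sqrt n$ of CPV have $b\sim2p|\tau|/((p+2)\sqrt n)$.

Throughout, $\alpha\in(0,1)$ is fixed, $n\to\infty$, and $p=p_n\ge2$. The two-sided Anderson–Stephens test rejects for large values of the operator norm $\|pS_n-I_p\|$. The following elementary fact serves as a benchmark.

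**Proposition 2.1.** *Let $g_n\in\mathcal G_{p,1}\cup\mathcal B_p$, with $b_n=b(g_n)\to0$.*

*(i) If $nb_n^2/p\to\infty$, then the two-sided Anderson–Stephens test of exact level $\alpha$ is consistent.*

*(ii) If $p$ is fixed and $nb_n^2\to0$, then the Bingham test and the one- and two-sided Anderson–Stephens tests have asymptotic power $\alpha$.*

We allow a competing test to know $g$, but not $\Theta$. The best power it can guarantee is
$$\pi_n(g)=\sup_{\phi:\,{\rm E}_0[\phi]\le\alpha}\ \inf_\Theta\ {\rm E}_{\Theta,g}[\phi(X_1,\dots,X_n)].$$
For $0<b<1$, the *power envelopes* are
$$\Pi^{\rm gir}_{n,p}(b)=\sup\{\pi_n(g):g\in\mathcal G_{p,1},\ b(g)=b\},\qquad \Pi^{\rm bip}_{n,p}(b)=\sup\{\pi_n(g):g\in\mathcal B_p,\ b(g)=b\}.$$

Our results on these envelopes remain true if the suprema are restricted to the densities of CPV, for which $f$ is twice differentiable at $0$ and $f(0)=f'(0)=1$. Indeed, all our examples are step functions. Mixing one of them, with weight $\zeta$, with the Watson density of the same type and eigengap gives a density of the CPV form. This preserves $b$ and changes every power by at most $n\zeta$.

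## 3. The girdle case: a Poisson power envelope

Our main result requires no relation between the dimension and the sample size. We write ${\rm Poi}(\lambda)$ for a Poisson variable with mean $\lambda$.

**Theorem 3.1.** *Let $(p_n)$ be any sequence in $\{2,3,\dots\}$ and let $b_n\to0$. Then*
$$\Pi^{\rm gir}_{n,p}(b_n)=\alpha+(1-\alpha)\,{\rm P}\Big[{\rm Poi}\Big(\frac{(p-1)nb_n}{p}\Big)\ge p\Big]+o(1).$$

The envelope is reached by moving a fraction of about $b(p-1)/p$ of the mass to a thin equatorial band. If $p$ observations come from the band, they are nearly linearly dependent, and a test can notice this. The substance of the theorem is the converse: no monotone shape and no test can do asymptotically better.

For fixed $p$, the smallest detectable eigengap is thus of order $1/n$, whereas the classical tests require order $1/\sqrt n$. This does not contradict the contiguity result of CPV, in which $f$ does not vary with $n$.

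If $p\to\infty$ and $nb_n=p+x\sqrt p+o(\sqrt p)$, the envelope tends to $\alpha+(1-\alpha)\Phi(x)$, where $\Phi$ is the standard normal distribution function. It therefore passes from $\alpha$ to $1$ at $n=p/b$, within a window of relative width $p^{-1/2}$.

## 4. The girdle case: multi-spiked alternatives

A density that is flattened in several directions, possibly in a dependent way, might be expected to be easier to detect. To first order, the threshold is in fact unchanged.

**Theorem 4.1.** *Fix $k\ge1$. Let $p\to\infty$ and $g_n\in\mathcal G_{p,k}$, and assume that $\limsup nb(g_n)/p<1$.*

*(i) If $\Theta$ is drawn uniformly at random, then the law of the sample is contiguous to the null hypothesis. In particular, ${\rm E}_0[\phi_n]\to0$ implies $\inf_\Theta{\rm E}_{\Theta,g_n}[\phi_n]\to0$.*

*(ii) If moreover $b(g_n)\to0$, then $\pi_n(g_n)\to\alpha$.*

Part (i) allows the eigengap to stay away from zero. The next result shows that its constant $1$ is optimal for each fixed $b\in(0,1)$. This holds for every $k$, since a member of $\mathcal G_{p,1}$ may be viewed as a member of $\mathcal G_{p,k}$. The result also shows that the band may have width of order $p^{-1/2}$, the natural scale of $X'\theta$. The test is a trimmed Anderson–Stephens test, in the spirit of least trimmed squares (Rousseeuw, 1984).

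**Theorem 4.2.** *Fix $b\in(0,1)$ and $\varepsilon>0$, and put $n=\lceil(1+\varepsilon)p/b\rceil$ and $N=\lceil(1+\varepsilon/2)p\rceil$. There is $\eta=\eta(b,\varepsilon)>0$ with the following property. Mix the uniform law on the sphere with the uniform law on the band $\{|x'\theta|\le\eta/\sqrt p\}$, in the proportion that gives eigengap $b$. Then, as $p\to\infty$, the test that rejects when*
$$\min_{|I|=N}\lambda_{\min}\Big(\frac pN\sum_{i\in I}X_iX_i'\Big)\le\eta^2$$
*has size tending to $0$ and power against this alternative tending to $1$.*

## 5. The bipolar case

The local power of the Bingham test is the same under girdle and bipolar alternatives. The envelopes have no such symmetry when $p\ge3$.

**Theorem 5.1.** *Let $b_n\to0$.*

*(i) If $p$ is fixed, then*
$$\Pi^{\rm bip}_{n,p}(b_n)=\alpha+(1-\alpha)\,{\rm P}[{\rm Poi}(nb_n/p)\ge2]+o(1).$$

*(ii) Let $p\to\infty$ and $r_n=\sqrt{p\min(p,\log n)}$. If $nb_n/r_n\to0$, then $\Pi^{\rm bip}_{n,p}(b_n)\to\alpha$. If $nb_n/r_n\to\infty$, then $\Pi^{\rm bip}_{n,p}(b_n)\to1$.*

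The examples here put extra mass on two polar caps, and are detected through the smallest angle between observed axes. For $p=2$, the two classes differ only by a rotation, and part (i) agrees with Theorem 3.1. When $\log n=o(p)$, the smallest detectable eigengap has order $\sqrt{p\log n}/n$ in the bipolar case, against $p/n$ in the girdle case (for $p=o(n)$).

## 6. Final comments and open questions

The envelopes describe the most favourable shape with a given eigengap. They bound the power against every monotone alternative, but a given alternative, such as the Watson one, may be much harder to detect.

Three questions remain open. First, our girdle tests search over subsets of the sample, and we do not know whether the threshold $p/b$ can be reached in time polynomial in $n$ and $p$. Second, Theorem 4.1 keeps the number of spikes fixed. Third, Theorem 5.1(ii) does not give the limiting envelope when $nb_n$ has the exact order $r_n$.

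## Appendix A. Preliminary results

Unless stated otherwise, $C$ denotes constants that depend only on $k$ and may change from line to line. We write $\|\cdot\|_F$ for the Frobenius norm. We use three published results, in which $K\subset\mathbb R^k$ is a symmetric convex body.

- **(R1)** (Anderson, 1955.) If $\psi\ge0$ is integrable and has symmetric convex superlevel sets, then $a\mapsto\int_K\psi(y+a)\,dy$ is maximal at $a=0$.
- **(R2)** (Cordero-Erausquin and Rotem, 2023, Theorem 1.) If $\nu$ has a rotation-invariant log-concave density and $A$ is a symmetric matrix, then $s\mapsto\nu(e^{sA}K)$ is log-concave.
- **(R3)** (Lovász and Simonovits, 1993; Guédon, 1999.) If $\nu$ is a log-concave probability measure and $s\ge1$, then $1-\nu(sK)\le(1-\nu(K))^{(s+1)/2}$.

**Labels.** Put $g_K=\mathbb I_K/\mu(K)$. Draw $u>0$ with density $u\mapsto\mu(g>u)$ and let $K=\{g>u\}$. Then $g={\rm E}[g_K]$. We may thus generate the sample by drawing independent *labels* $K_1,\dots,K_n$, and then drawing $X_i$ from $g_{K_i}(\Theta'\cdot)$.

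Up to $\mu$-null sets, girdle labels are symmetric convex bodies. For $k=1$ they are intervals $[-t,t]$ with $0<t\le1$. Bipolar labels are sets $\{|y|>t\}$ with $0\le t<1$.

Define
$$M(g)=p\,{\rm E}_g\Big[\frac{1-\|Y\|^2}{p-k}I_k-YY'\Big],\qquad M_K=M(g_K),\qquad m(K)=|{\rm tr}\,M_K|.$$
The matrix ${\rm E}_g[XX']$ acts as ${\rm E}_g[YY']$ on the range of $\Theta$, and as the scalar ${\rm E}_g[1-\|Y\|^2]/(p-k)$ on its orthogonal complement. Hence $b(g)=\|M(g)\|$ whenever $M(g)$ is semidefinite. Also, $M(g)={\rm E}[M_K]$.

For $k=1$, we have $M(g)=p(1-p{\rm E}_g[Y^2])/(p-1)$, which has a constant sign in each class. Therefore $b(g)={\rm E}[m(K)]$. The derivative of $y(1-y^2)^{(p-1)/2}$ is $(1-py^2)(1-y^2)^{(p-3)/2}$. So, for $K=\{|y|>t\}$ with $0<t<1$,
$$m(K)\mu(K)=m(K^c)\mu(K^c)=\frac{2p\,c_{p,1}}{p-1}\,t(1-t^2)^{(p-1)/2},\qquad m(K)\ge pt^2.\tag{A.1}$$
The inequality follows by inserting the factor $|y|/t\ge1$ in the integral that defines $\mu(K)$.

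**Second moments.** Let $\Theta$ be uniformly distributed and independent of the labels. Tildes denote independent copies. Put $Q=\Theta'\tilde\Theta$, $q=\|Q\|$ and $q_0=1/100$.

For $p\ge2k$, the density of $Q$ on $\{q<1\}$ is proportional to $\det(I-Q'Q)^{(p-2k-1)/2}$ (Eaton, 1989, Chapter 7). Integrating over $\|Q\|_F\le p^{-1/2}$ shows that the normalizing factor is at most $Cp^{k^2/2}$. Since $\det(I-Q'Q)\le\exp(-\|Q\|_F^2)$, for large $p$ we have
$${\rm E}[e^{pq^2/4}]\le C.\tag{A.2}$$

Let $H_Q(g,\tilde g)={\rm E}_0[g(\Theta'X)\tilde g(\tilde\Theta'X)]$, where the expectation is over $X$ only. Write $H_Q(K,\tilde K)$ for $H_Q(g_K,g_{\tilde K})$, and $\Psi=\prod_iH_Q(K_i,\tilde K_i)$. For an event $G$ determined by the labels, put
$$V_{\rm near}={\rm E}\big[\mathbb I_G\mathbb I_{\tilde G}\mathbb I[q\le q_0](\Psi-1)\big],\qquad V_{\rm far}={\rm E}\big[\mathbb I_G\mathbb I_{\tilde G}\mathbb I[q>q_0]\Psi\big].$$

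**Lemma A.1.** *The power of a test $\phi$, averaged over $\Theta$, is at most ${\rm P}[G^c]+({\rm E}_0[\phi]\,{\rm E}[\mathbb I_G\mathbb I_{\tilde G}\Psi])^{1/2}$. Moreover,*
$$\pi_n(g)\le\alpha+(1-\alpha){\rm P}[G^c]+(V_{\rm near}+V_{\rm far})^{1/2}.$$

*Proof.* Let $L_G={\rm E}[\mathbb I_G\prod_ig_{K_i}(\Theta'X_i)]$, with the $X_i$ held fixed. The average power is at most ${\rm P}[G^c]+{\rm E}_0[\phi L_G]$. By Fubini's theorem, ${\rm E}_0[L_G]={\rm P}[G]$ and ${\rm E}_0[L_G^2]={\rm E}[\mathbb I_G\mathbb I_{\tilde G}\Psi]$. In particular, ${\rm Var}_0[L_G]\le V_{\rm near}+V_{\rm far}$. Now apply the Cauchy–Schwarz inequality to ${\rm E}_0[\phi L_G]$ and to ${\rm E}_0[\phi(L_G-{\rm P}[G])]$. ∎

**Lemma A.2.** *Let $p\ge2k+3$ and $\mu^+=\mu_{p+2,k}$. Let $K,\tilde K$ be symmetric convex bodies, and write $m=m(K)$.*

*(i) $0\preceq M_K\preceq2I_k$.*

*(ii) For every symmetric $A\succeq0$,*
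$$\frac{\mu(e^AK)}{\mu(K)}\le\Big(1+\frac mp\Big)\frac{\mu^+(e^AK)}{\mu^+(K)}\le\exp\Big(\frac mp+{\rm tr}[AM_K]\Big).$$

*(iii) $1-\mu(K)\le2m$.*

*(iv) If $q<1$ and $A=-\frac12\log(I-Q'Q)$, then $H_Q(K,\tilde K)\le\mu(e^A\tilde K)/\mu(\tilde K)$.*

*Proof.* (i) Let $u$ be a unit vector and $\gamma=(p-k+2)/2>2$. By (R1), $s\mapsto\int_K(1-\|y+su\|^2)_+^\gamma\,dy$ is maximal at $0$. Its second derivative there is
$$-2\gamma\int_K(1-\|y\|^2)_+^{\gamma-2}\big\{1-\|y\|^2-(p-k)(u'y)^2\big\}\,dy,$$
which is a negative multiple of $u'M_Ku$. Hence $M_K\succeq0$. The upper bound holds because $p/(p-k)\le2$.

(ii) Since $d\mu^+/d\mu=p(1-\|y\|^2)/(p-k)$, taking the trace of $M_K$ gives $\mu^+(K)=(1+m/p)\mu(K)$. The same identity for $e^AK$ gives $\mu(e^AK)\le\mu^+(e^AK)$. This proves the first inequality. Next,
$$\mu^+(e^{sA}K)=c_{p+2,k}\,e^{s\,{\rm tr}A}\int_K(1-\|e^{sA}y\|^2)_+^{(p-k)/2}\,dy$$
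has derivative $\mu(K)\,{\rm tr}[AM_K]$ at $s=0$. Thus
$$\frac d{ds}\log\mu^+(e^{sA}K)\Big|_{s=0}=\frac{{\rm tr}[AM_K]}{1+m/p}\le{\rm tr}[AM_K].\tag{A.3}$$
By (R2), $\log\mu^+(e^{sA}K)$ lies below its tangent at $0$. This proves the second inequality.

(iii) By (R3), $\mu(3K)/\mu(K)\ge2-\mu(K)$. Part (ii) with $A=(\log3)I$ then gives
$$(1-\mu(K))\log2\le\log(2-\mu(K))\le m\big(\tfrac15+\log3\big)\le2m\log2.$$

(iv) Write $\tilde\Theta=\Theta Q+\Theta_\perp e^{-A}$, where $(\Theta,\Theta_\perp)$ has orthonormal columns. Then $\tilde\Theta'X=Q'Y+e^{-A}Z$, with $Z=\Theta_\perp'X$. Given $Y$, the density of $Z$ is proportional to $(1-\|Y\|^2-\|z\|^2)_+^{(p-2k-2)/2}$. By (R1),
$${\rm P}_0[\tilde\Theta'X\in\tilde K\mid Y]\le{\rm P}_0[Z\in e^A\tilde K\mid Y].$$
The right side is a non-decreasing function of $\|Y\|$, because $Z/\sqrt{1-\|Y\|^2}$ is independent of $Y$. On the other hand, ${\rm P}_0[Y\in K\mid\|Y\|]$ is non-increasing in $\|Y\|$. Chebyshev's association inequality gives ${\rm P}_0[Y\in K,\tilde\Theta'X\in\tilde K]\le\mu(K)\mu(e^A\tilde K)$. ∎

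Lemma A.2 will control $V_{\rm far}$. For small $q$, we need a bound that is small in both labels.

**Lemma A.3.** *Let $p>2k+6$ and $q\le q_0$. Let $K,\tilde K$ be two girdle labels or two bipolar labels. Then $H_Q(K,\tilde K)\le1+Cq^2J(K)J(\tilde K)$, where*
$$J(K)=\int|g_K-1|\,F\,d\mu,\qquad F(y)=(1+p\|y\|^2)(1-\|y\|^2)^{-\lambda},\qquad\lambda=3pq+\tfrac k2+2.$$

*Proof.* Put $z=(y',\tilde y')'$, $a=(p-2k-2)/2>2$ and $W=\begin{pmatrix}0&Q\\Q'&0\end{pmatrix}$. When $\Theta'\tilde\Theta=sQ$ with $|s|\le1$, the pair $(\Theta'X,\tilde\Theta'X)$ has Lebesgue density
$$\rho_s(z)=c_{p,2k}\,\Delta(s)\,D(s)_+^a,\qquad\Delta(s)=\det(I-s^2Q'Q)^{-1/2},\qquad D(s)=1-z'(I+sW)^{-1}z.$$
Both marginals are $\mu$, so
$$h(s):=H_{sQ}(K,\tilde K)-1=\int(g_K(y)-1)(g_{\tilde K}(\tilde y)-1)\rho_s(z)\,dz.$$
The function $h$ is even, because $\tilde K$ is symmetric. Moreover $h(0)\le0$. For girdle labels this is Lemma A.2(iv) with $Q=0$, and for bipolar labels it follows by taking complements. Hence $h(1)\le\frac12\sup_{|s|\le1}|h''(s)|$.

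Differentiation gives $\Delta\le C$ and
$$|\Delta'|+|\Delta''|\le Cq^2,\qquad|D'|\le2q\|y\|\|\tilde y\|+Cq^2\|z\|^2,\qquad|D''|\le Cq^2\|z\|^2.$$
Using $D\le1$ and $(pq\|z\|^2)^2\le e^{pq\|z\|^2}$, we obtain
$$|\partial_s^2\rho_s|\le Cq^2c_{p,2k}\,D_+^{a-2}\,(1+p\|y\|^2)(1+p\|\tilde y\|^2)\,e^{pq\|z\|^2}.$$

Suppose that $D>0$ and, without loss of generality, that $\|\tilde y\|\le\|y\|$. Then $\|z\|^2\le1+q$, so $\|\tilde y\|^2\le3/4$. By the Schur complement formula,
$$D\le1-\|y\|^2-\|\tilde y-sQ'y\|^2\le(1-\|y\|^2)(1-\|\tilde y\|^2+q\|z\|^2)\le(1-\|y\|^2)(1-\|\tilde y\|^2)e^{4q\|z\|^2}.$$
Finally, $e^{\|y\|^2}\le(1-\|y\|^2)^{-1}$ and $c_{p,2k}=c_{p,k}c_{p-k,k}\le c_{p,k}^2$. Together these bounds give
$$|\partial_s^2\rho_s(z)|\,dz\le Cq^2F(y)F(\tilde y)\,\mu(dy)\mu(d\tilde y),$$
and the lemma follows. ∎

Note that $\lambda\le p/20$ for large $p$.

**Lemma A.4.** *Fix $k$, let $p\to\infty$, and let $g_n\in\mathcal G_{p,k}$ have eigengap $b_n\to0$, with $nb_n=O(p)$. Then $\limsup V_{\rm near}\le0$ for any choice of the events $G$.*

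*Proof.* For large $p$,
$$\int F^4d\mu\le Cp^{k/2}\int(1+p\|y\|^2)^4e^{-p\|y\|^2/4}\,dy\le C.$$
Since $F$ is an increasing function of $\|y\|$, association gives $\int g_KF^4d\mu\le\int F^4d\mu$. By Lemma A.2(iii), $\int|g_K-1|\,d\mu\le4m(K)$. Hölder's inequality therefore yields $J(K)\le Cm(K)^{3/4}$.

Now ${\rm E}[m(K)]={\rm tr}\,M(g_n)\le kb_n$. The upper bound in Lemma A.3 is at least one, so after applying it we may drop the indicators in $V_{\rm near}$. Independence and Jensen's inequality give
$$V_{\rm near}\le{\rm E}[\exp(Cnb_n^{3/2}q^2)]-1.$$
This tends to zero by (A.2) and Jensen's inequality, because $nb_n^{3/2}=o(p)$. ∎

## Appendix B. Proofs of Proposition 2.1 and of the theorems

**Proof of Proposition 2.1.** (i) Eventually $n\ge p$. Under ${\rm P}_0$, we then have $\|pS_n-I\|=O_{\rm P}(\sqrt{p/n})$ (Vershynin, 2018, Theorem 4.6.1), so the critical value is $O(\sqrt{p/n})$. Under the alternative, the mean of $p\theta'S_n\theta-1$ has absolute value $b_n(p-1)/p$, and its variance is at most $p^2{\rm E}[Y^2]/n\le p(1+b_n)/n$. Chebyshev's inequality gives consistency.

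(ii) Both $y^4$ and $2y^2-y^4$ increase with $y^2\in[0,1]$. By association,
$$|{\rm E}_{g_n}[Y^4]-{\rm E}_0[Y^4]|\le2\,|{\rm E}_{g_n}[Y^2]-1/p|\to0.$$
The covariance structure of $XX'$ depends on $g_n$ only through these two moments, so it converges to the null one. Also, $\sqrt n\,{\rm E}[pS_n-I]\to0$. By the Lindeberg theorem, $\sqrt n(pS_n-I)$ has the same weak limit as under ${\rm P}_0$. ∎

**Proof of Theorems 3.1 and 5.1(i).** Let $(d,m_*)=(p,\,p/(p-1))$ in the girdle case and $(d,m_*)=(2,p)$ in the bipolar case. Then $m(K)\to m_*$ as $t\to0$ and as $t\to1$, respectively. Both claims say that the envelope equals $\alpha+(1-\alpha){\rm P}[{\rm Poi}(nb_n/m_*)\ge d]+o(1)$.

*Step 1: the envelope is attained.* Fix $n\ge d$, $p$ and $b<1$. Let $g=1-\delta+\delta g_K$ with $\delta=b/m(K)$. For $t$ near its limit, $g$ is a density with eigengap $b$. In the girdle and bipolar cases respectively, define
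$$R=\min_{i_1<\dots<i_p}|\det(X_{i_1},\dots,X_{i_p})|,\qquad R=\min_{i<j}(1-|X_i'X_j|).$$
Under ${\rm P}_0$, $R>0$ almost surely. Given $\zeta\in(0,\alpha)$, choose $u>0$ with ${\rm P}_0[R\le u]\le\zeta$. Reject if $R\le u$, and otherwise reject with probability $\alpha-\zeta$. This test has level $\alpha$.

If at least $d$ observations come from $g_K$, then $R\le p^{p/2}t$ in the girdle case and $R\le2(1-t^2)$ in the bipolar case. Let $t$ tend to its limit, and then let $\zeta\to0$. The envelope is seen to be at least
$$\alpha+(1-\alpha)\,{\rm P}[{\rm Bin}(n,b/m_*)\ge d].\tag{B.1}$$
This bound is trivial for $n<d$. The total variation distance between ${\rm Bin}(n,\delta)$ and ${\rm Poi}(n\delta)$ is at most $\delta$ (Barbour and Hall, 1984), which gives the required lower bound on the envelope.

For the upper bound, take any $g_n$ in the class with $b(g_n)=b_n$. Passing to subsequences, we may assume that $p$ is constant or tends to infinity.

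*Step 2: upper bound for fixed $p$.* We may assume that $nb_n\to c<\infty$, since there is nothing to prove if $nb_n\to\infty$. Fix $\varepsilon\in(0,1/2)$. In this step, constants may depend on $p$, $c$ and $\varepsilon$.

Call a label *extreme* if $t\le\varepsilon$ (girdle case) or $t\ge1-\varepsilon$ (bipolar case). Let $m_\varepsilon$ be the infimum of $m(K)$ over extreme labels, so that $m_\varepsilon\to m_*$ as $\varepsilon\to0$. The number $N$ of extreme labels is binomial, with success probability at most $b_n/m_\varepsilon$.

Let $g^\circ$ and $h$ be the conditional means of $g_K$ given that $K$ is extreme and given that it is not. For a non-extreme label with $\mu(K)<1$, the quantity $m(K^c)$ is bounded away from zero. By (A.1), $1/\mu(K)-1=m(K)/m(K^c)\le Cm(K)$. Consequently, for some constant $C_1$,
$$h\le1+C_1/n.\tag{B.2}$$

Let $j<d$. Given $N=j$, and with $\theta$ uniform, the sample has density
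$$L=\binom nj^{-1}\sum_{|I|=j}\int\prod_{i\in I}g^\circ(X_i'\theta)\prod_{i\notin I}h(X_i'\theta)\,d\theta.$$
We show that ${\rm E}_0|L-1|\to0$. Put $\ell(x_1,\dots,x_j)=\int\prod_{i\le j}g^\circ(x_i'\theta)\,d\theta$. Let $L^*\le L$ be obtained by multiplying the term of index $I$ by $\mathbb I[\ell(X_I)\le\sqrt n]$.

We first check that ${\rm E}_0[L^*]={\rm E}_0[\ell\,\mathbb I[\ell\le\sqrt n]]\to1$. If $j\le1$, then $\ell\equiv1$. Otherwise we are in the girdle case, with $j\le p-1$. Let $\Gamma$ be the Gram matrix of $x_1,\dots,x_j$. Replacing $\theta$ by a uniform point $w$ of the unit ball can only increase $\ell$, since $g^\circ$ is non-increasing in $|y|$. The vector $(x_i'w)_{i\le j}$ has Lebesgue density at most $C(\det\Gamma)^{-1/2}$. Also $\int g^\circ(y)\,dy\le C$, since $g^\circ$ is supported in $[-1/2,1/2]$. Hence $\ell\le C(\det\Gamma)^{-1/2}$.

Under the density $\ell$, we have $x_i=y_i\theta+(1-y_i^2)^{1/2}U_i$, where $|y_i|\le1/2$ and the $U_i$ are independent uniform unit vectors in $\theta^\perp$. So $\det\Gamma\ge(3/4)^j\det(U_i'U_l)_{i,l\le j}$. The last determinant is almost surely positive, because $j\le p-1$, and its law does not depend on $n$. Thus ${\rm E}_0[L^*]\to1$.

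Next, expand ${\rm E}_0[(L^*)^2]$ as an average over pairs $(I,\tilde I)$. Bound by (B.2) the factors $h$ with indices in $I\cup\tilde I$. Each remaining index contributes a factor $H_Q(h,h)\le1+C_1/n$.

An overlapping pair then contributes at most
$$C\,{\rm E}_0\big[\ell(X_I)\,\mathbb I[\ell(X_I)\le\sqrt n]\,\ell(X_{\tilde I})\big]\le C\sqrt n,$$
and the proportion of such pairs is at most $j^2/n$. A disjoint pair contributes at most
$$(1+o(1))\,{\rm E}[H_Q(h,h)^{n-2j}]\le(1+o(1))\big\{1+e^{C_1}n\,{\rm E}[(H_Q(h,h)-1)_+]\big\}.$$
The function $\bar h=1+C_1/n-h$ is non-negative and has mean $C_1/n$. Hence $H_Q(h,h)-1\le H_Q(\bar h,\bar h)$, and the latter is non-negative with expectation $C_1^2/n^2$.

It follows that ${\rm E}_0[(L^*)^2]\le1+o(1)$. Together with ${\rm E}_0[L^*]\to1$, this gives ${\rm E}_0|L-1|\to0$. Therefore $\pi_n(g_n)\le\alpha+(1-\alpha){\rm P}[N\ge d]+o(1)$. Since $\limsup{\rm P}[N\ge d]\le{\rm P}[{\rm Poi}(c/m_\varepsilon)\ge d]$, letting $\varepsilon\to0$ completes this step.

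*Step 3: girdle upper bound for $p\to\infty$.* We may assume that $(nb_n-p)/\sqrt p\to x\in[-\infty,\infty]$. The Poisson probability in Theorem 3.1 then tends to $\Phi(x)$. There is nothing to prove if $x=\infty$, so we assume $x<\infty$. In particular, $nb_n\le2p$ eventually.

We first sharpen Lemma A.2(ii). Let $w(y)=(1-y^2)_+^{(p-1)/2}$ and
$$v(t)=t\,\frac d{dt}\log\mu^+([-t,t])=\frac{tw(t)}{\int_0^tw}\in[0,1).$$
By (A.3), $v=m/(1+m/p)$, where $m=m([-t,t])$. For $t<1$, put $\chi(t)=-tw'(t)/w(t)=(p-1)t^2/(1-t^2)$. Integration by parts gives
$$1-v(t)=\frac{\int_0^t\chi w}{\int_0^tw}\le\frac{\chi(t)}3,$$
because $\chi(y)\le\chi(t)y^2/t^2$ on $[0,t]$ and $w$ is decreasing. Hence $tv'/v=1-\chi-v\le-2(1-v)$. In other words, $t^2v/(1-v)$ is non-increasing. For $u\ge0$, and with $v=v(t)$, it follows that
$$v(te^u)\le\frac v{v+(1-v)e^{2u}}\le v-v(1-v)(1-e^{-2u}).$$
This is also true when $te^u\ge1$, since the left side then vanishes.

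Let $a=-\frac12\log(1-q^2)$, and integrate over $u\in[0,a]$. There is an absolute constant $c_0\in(0,1/2)$ such that, for $q>q_0$,
$$\log\frac{\mu^+(e^aK)}{\mu^+(K)}\le a\,\omega(K),\qquad\omega(K):=v-c_0v(1-v).\tag{B.3}$$

Take $G=\{\sum_i\omega(K_i)\le p-p^{1/4}\}$, and note that $m\le4\omega$. On $\tilde G\cap\{q>q_0\}$, Lemma A.2(ii), Lemma A.2(iv) and (B.3) give $\Psi\le e^4(1-q^2)^{-(p-p^{1/4})/2}$. Hence
$$V_{\rm far}\le C\sqrt p\,(1-q_0^2)^{(p^{1/4}-3)/2}\to0.$$
By Lemmas A.1 and A.4, it remains to show that $\limsup{\rm P}[G^c]\le\Phi(x)$.

Put $s_n=n{\rm E}[v(1-v)]$. Since $0\le m-v\le2m/p$, we have $n{\rm E}[v]=nb_n+O(1)$. Thus $\sum_i\omega(K_i)$ has mean $nb_n-c_0s_n+O(1)$ and variance at most $2p$. If $x=-\infty$ or $s_n/\sqrt p\to\infty$, then ${\rm P}[G^c]\to0$ by Chebyshev's inequality.

Up to a further subsequence, the only other case is that $x$ is finite and $s_n=O(\sqrt p)$. Let $v_i$ be the value of $v$ for the label $K_i$. Then $\sum_iv_i$ has variance $n{\rm E}[v]-s_n-n({\rm E}[v])^2\sim p$, and its summands are bounded. The central limit theorem gives
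$${\rm P}[G^c]\le{\rm P}\Big[\sum_iv_i>p-p^{1/4}\Big]\to\Phi(x).\qquad∎$$

**Proof of Theorem 4.1.** Choose $\varepsilon>0$ such that $nb(g_n)\le(1-2\varepsilon)p$ eventually. Take $G=\{\sum_iM_{K_i}\preceq(1-\varepsilon)pI_k\}$. By Lemma A.2(i), $\|M(g_n)\|=b(g_n)$ and
$${\rm E}\Big\|\sum_iM_{K_i}-nM(g_n)\Big\|_F^2\le n\,{\rm E}[{\rm tr}\,M_K^2]\le2n\,{\rm tr}\,M(g_n)\le2kp.$$
Hence ${\rm P}[G^c]\le2k/(\varepsilon^2p)\to0$. On $\tilde G$, parts (ii) and (iv) of Lemma A.2 give
$$\Psi\le e^k\det(I-Q'Q)^{-(1-\varepsilon)p/2}.$$
Integrating against the density of $Q$, we obtain
$${\rm E}[\mathbb I_G\mathbb I_{\tilde G}\Psi]\le Cp^{k^2/2}\int_{q<1}e^{-(\varepsilon p-2k-1)\|Q\|_F^2/2}\,dQ=O(1).$$
Part (i) follows from the first statement of Lemma A.1. Restricting the same integral to $q>q_0$ shows that $V_{\rm far}\to0$. Part (ii) then follows from Lemmas A.1 and A.4. ∎

**Proof of Theorem 4.2.** Take $\eta^2\le1-b$. The label $K=[-\eta/\sqrt p,\eta/\sqrt p]$ satisfies $1-\eta^2\le m(K)\le p/(p-1)$. The weight $b/m(K)$ of the band therefore lies in $[b(p-1)/p,1]$. With probability tending to one, at least $N$ observations come from the band, and the test then rejects.

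To bound the size, fix $I$ and let $Z(\theta)=(p/N)\sum_{i\in I}(X_i'\theta)^2$. Suppose that $Z(\theta_0)\le\eta^2$. The mean of $Z$ over the cap $\{\|\theta-\theta_0\|\le\eta\}$ is at most $Z(\theta_0)+\eta^2p/(p-1)\le3\eta^2$. So $Z\le6\eta^2$ on at least half of this cap. The cap has uniform measure at least $(\eta/3)^p$, because $(3/\eta)^p$ such caps suffice to cover the sphere.

For fixed $\theta$ and $p\ge3$, the null density of $X_i'\theta$ is at most $\sqrt{p/(2\pi)}$. The unit ball of $\mathbb R^N$ has volume at most $(2\pi e/N)^{N/2}$. Hence ${\rm P}_0[Z(\theta)\le6\eta^2]\le(5\eta)^N$. Fubini's theorem and Markov's inequality give
$${\rm P}_0\big[\min_\theta Z(\theta)\le\eta^2\big]\le2(3/\eta)^p(5\eta)^N.$$
Summing over $I$ bounds the size by $2^{n+1}3^p5^N\eta^{\varepsilon p/2}$. This tends to zero if $\eta$ is small enough in terms of $b$ and $\varepsilon$. ∎

**Proof of Theorem 5.1(ii).** We start with estimates for a label $K=\{|y|>t\}$ with $t^2\le1/2$, for large $p$. Write $m=m(K)$, and recall that $pt^2\le m$.

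Lemma A.2(iii), applied to $K^c$, and (A.1) give $\mu(K^c)\le2m$. Integrating over $t<|y|<t+p^{-1/2}$ gives $\mu(K)\ge e^{-C(1+pt^2)}$. We use the first bound if $m\le1/4$ and the second otherwise, and obtain
$$H_Q(K,\tilde K)\le1/\mu(K)\le e^{Cm}.\tag{B.4}$$

The variable $-\log(1-Y^2)$ has null density proportional to $e^{-(p-1)u/2}(1-e^{-u})^{-1/2}$. Given $Y\in K$, the variable $\xi=\log((1-t^2)/(1-Y^2))$ is thus stochastically smaller than an exponential variable with rate $(p-1)/2$. Since $Y^2\le t^2+\xi$ and $\lambda\le p/20$, for $q\le q_0$ we get
$$m\le C(1+pt^2),\qquad{\rm E}_0[F(Y)\mid Y\in K]\le C(1+pt^2)(1-t^2)^{-\lambda}\le C(1+m)e^{6qm}.\tag{B.5}$$
As $F$ increases with $|y|$, it follows that
$$J(K)=\mu(K^c)\big\{{\rm E}_0[F(Y)\mid Y\notin K]+{\rm E}_0[F(Y)\mid Y\in K]\big\}\le C\min(1,m)(1+m)e^{6qm}\le Cme^{6qm}.\tag{B.6}$$
The bounds (B.4) and (B.6) are trivial for $t=0$.

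*The case $nb_n/r_n\to0$.* Let $T=(nb_nr_n)^{1/2}$, $m_i=m(K_i)$ and $G=\{\sum_im_i\le T\}$. Then ${\rm P}[G^c]\le nb_n/T\to0$. Also $T=o(p)$ and $T^2=o(p\log n)$. On $G$, every label eventually has $t^2\le T/p\le1/2$. By (B.4) and (A.2),
$$V_{\rm far}\le Ce^{CT-pq_0^2/4}\to0.$$

On $G\cap\tilde G\cap\{q\le q_0\}$, Lemma A.3 and (B.6) give $H_Q(K_i,\tilde K_i)\le1+x_i$, where
$$x_i=Cq^2m_i\tilde m_ie^{6q(m_i+\tilde m_i)}.$$
Since $1+x_i\le e^{Cq(m_i+\tilde m_i)}$, we have
$$\Psi-1\le\Big(\sum_ix_i\Big)\prod_i(1+x_i)\le Cq^2e^{CqT}\sum_im_i\tilde m_i.$$
Now use $CqT\le pq^2/8+2C^2T^2/p$, the bound (A.2), and $nb_n\le T$. This yields
$$V_{\rm near}\le C\,\frac{nb_n^2}p\,e^{CT^2/p}\le C\,\frac{T^2}{np}\,e^{CT^2/p}\le n^{-1+o(1)}.$$
Lemma A.1 gives $\pi_n(g_n)\to\alpha$ for every sequence $g_n\in\mathcal B_p$ with eigengap $b_n$.

*The case $nb_n/r_n\to\infty$.* Along indices with $\log n>p/400$, we have $nb_n/p\to\infty$, and (B.1) gives the claim.

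Along the other indices, let $u=\sqrt{(\log n)/p}$ and $t^2=5u\le1/4$. Take $g=1-\delta+\delta g_K$, with $K=\{|y|>t\}$ and $\delta=b_n/m(K)$. By (A.1) and (B.5), $m(K)$ has order $r_n$. Hence $\delta\to0$ and $n\delta\to\infty$.

Reject when $\max_{i<j}|X_i'X_j|>3u$. The standard bound ${\rm P}_0[|X_1'X_2|>s]\le2e^{-ps^2/2}$ shows that the size is at most $n^{-5/2}$. With probability tending to one, at least two observations come from $g_K$. For the first two of them, $|X_i'X_j|\ge t^2-|U_i'U_j|$, where $U_i$ and $U_j$ are independent uniform unit vectors in $\theta^\perp$. Since $U_i'U_j=O_{\rm P}(p^{-1/2})=o_{\rm P}(u)$, the power tends to one. ∎
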